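# Instance-Optimal Low Rank Matrix Completion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In low rank matrix completion, each entry of a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ is observed with probability $p$, and the task is to recover $M$. The best general guarantees are tuned to the hardest incoherent matrices and need order $nr\log n$ entries. A particular matrix may be determined by far fewer. The least one can ask of a sample is that it determine $M$ stably among the rank-$r$ matrices infinitesimally close to $M$.

We show that this local condition suffices for efficient global recovery. If a sample of rate $p$ satisfies it, then one polynomial time algorithm recovers $M$ from a sample of rate $(1+\epsilon)p$. The result holds for every fixed, moderately conditioned, incoherent matrix whose singular projections have small off-diagonal entries, at ranks from $n^{o(1)}$ to $n^{1-o(1)}$. No random model for $M$ is assumed, and its leverage scores may be uneven. Thus the algorithm attains the threshold of each individual matrix, including the leading constant.

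## 1 Introduction

Matrix completion asks for a matrix $M\in\mathbb R^{m\times n}$ of rank $r$, given a random subset of its entries. Throughout, $m\le n$. Since Candès and Recht [CR09], the central question has been how few entries an efficient algorithm needs.

Jain, Netrapalli and Sanghavi [JNS13] analyzed alternating minimization with a fresh batch of entries in every iteration. Gu, Song, Yin and Zhang [GSYZ24] showed that this analysis tolerates approximate updates, obtained a running time nearly linear in the verification time, and left open how far the sample size can be reduced. For polynomial time algorithms the worst case is now understood. Nuclear norm minimization recovers each $\mu$-incoherent matrix from $O(\mu nr\log n)$ entries [Har26, YCT+26], and some matrices need that many [CT10].

The matrices in that lower bound have many parallel rows, and say little about other inputs. A rank-$r$ matrix has $r(m+n-r)$ parameters, and nonconvex methods often succeed in experiments with barely more entries than this [PSC14, ZN22]. The parameter count is not the general answer either. If part of the rank is carried by a small submatrix, that submatrix needs enough samples of its own. This suggests the following question.

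> *Can one efficient algorithm recover each matrix from as few entries as that matrix requires?*

There is a natural benchmark. Call a sample $\Omega$ of rate $p$ *$\tau$-stable* if every direction $Z$ tangent to the rank-$r$ matrices at $M$ satisfies $\|P_\Omega(Z)\|_F\ge\tau\sqrt p\,\|Z\|_F$. If this fails, every decoder amplifies small perturbations by more than $1/\tau$, even with unlimited time and an arbitrarily good initial guess. Stability concerns only a linear problem at the unknown solution, so it does not appear to help in finding that solution. We prove that it is enough.

**Theorem 1.1** (Informal version of Theorem 4.1). *Fix $\epsilon,c>0$. Let $M$ have rank $n^c\le r\le n^{1-c}$, condition number $\kappa$ and incoherence $\mu$ in the sense of Assumption 3.1. Suppose that $\mu,\kappa,n/m$ and $1/\tau$ are at most polylogarithmic in $n$. There is a polynomial time algorithm such that, for every $p$,*
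$$\Pr[\text{it recovers }M\text{ at rate }(1+\epsilon)p]\ \ge\ \Pr[\text{a sample of rate }p\text{ is }\tau\text{-stable}]-o(1).$$

The degree of the polynomial does not depend on $\epsilon$. The threshold can often be computed. For matrices that are also strongly incoherent in the sense of [CT10], possibly after an unknown rescaling of rows and columns, it is $r(m+n-r)$ entries (Corollary 4.2). For other matrices it is larger, and the same algorithm still attains it.

**Roadmap.** Section 2 discusses related work. Section 3 gives the definitions. Section 4 explains the techniques and states the main theorem. Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

Convex relaxation was analyzed in [CR09, CT10, DC20], and its optimal worst-case order was established in [Har26, YCT+26]. Nonconvex guarantees include [KMO10, JNS13, Har14, GSYZ24]. Cai, Lu and You [CLY26] obtain a sample size linear in the rank up to logarithms. These exact recovery bounds all exceed the parameter count by a factor of order at least $\log n$ in our range of ranks.

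Injectivity on the tangent space is the test for local completability of [SC10, KTT15]. That test does not produce a completion. The closest work on sharp algorithmic thresholds is heuristic or experimental. Kabashima et al. [KKM+16] predicted, by the cavity and replica methods, that message passing reaches the parameter count for random factors of proportional rank. Romanov and Gavish [RG18] observed similar behavior for dense random measurements, where nuclear norm minimization needs about three times as many measurements at low rank.

We use several earlier ideas. Alternating an unbiased estimate with a denoising step is the principle of approximate message passing [DMM09]. Our averaged products play the role of non-backtracking walks, used for completion in [BCN23]. That averaging over subsamples stabilizes an arbitrary algorithm is shown in [SBW24]. Our weights are related to matrix scaling [LSW00] and the Forster transform [For02]. Restoring incoherence by a convex projection appears in [Har14].

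## 3 Preliminary

**Notations.** We write $\|A\|$, $\|A\|_F$, $\|A\|_*$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the spectral norm, Frobenius norm, nuclear norm, largest absolute entry and largest row norm. The matrix $A_I$ consists of the rows indexed by $I$. The entrywise product is $\circ$, and $D_a$ is the diagonal matrix with diagonal $a$. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. We work in real arithmetic, and treat singular value decompositions and explicit convex programs as polynomial time primitives.

### 3.1 Background on Matrix Completion

Let $M=U\Sigma V^\top$ have rank $r$, and let $u_i,v_j$ be the rows of $U,V$.

**Assumption 3.1.** The nonzero singular values of $M$ lie in $[1/\kappa,1]$, and:

- $\|u_i\|^2\le\mu r/m$ and $\|v_j\|^2\le\mu r/n$;
- $|\langle u_i,u_{i'}\rangle|\le\mu\sqrt r/m$ for $i\ne i'$, and $|\langle v_j,v_{j'}\rangle|\le\mu\sqrt r/n$ for $j\ne j'$;
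- $\|M\|_\infty\le b:=\mu\sqrt{r/(mn)}$.

The first condition is standard incoherence. The second is the off-diagonal part of strong incoherence [CT10], and the third appears in [KMO10]. Strong incoherence further requires nearly equal leverage scores $\|u_i\|^2$, which we do not assume. Uniformly random singular vectors satisfy all three conditions with polylogarithmic $\mu$.

### 3.2 Stable Samples

A *Bernoulli sample of rate $p$* contains each entry independently with probability $p$. The tangent space at $M$ is $\mathbb T=\{UA^\top+BV^\top\}$.

**Definition 3.2.** A sample $\Omega$ of rate $p$ is *$\tau$-stable* if $\|P_\Omega(Z)\|_F^2\ge\tau^2p\|Z\|_F^2$ for all $Z\in\mathbb T$.

**Fact 3.3.** *If $\Omega$ is not $\tau$-stable, there are rank-$r$ matrices $M'$ arbitrarily close to $M$ with $\|M'-M\|_F>\tau^{-1}p^{-1/2}\|P_\Omega(M'-M)\|_F$.*

To see this, move along a smooth curve of rank-$r$ matrices whose velocity at $M$ violates Definition 3.2.

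## 4 Technical Overview

The analyses of [JNS13, GSYZ24] spend a new batch on each iteration. At the threshold this is unaffordable, since almost all of the sample is needed to make any progress. Algorithm 1 reuses the sample while keeping much of the independence of fresh batches.

**Algorithm 1** (Matrix completion).

1. Partition the rows at random into $O(1/\epsilon)$ blocks.
2. For each block, estimate the rest of the matrix by repeated use of BOOST (Algorithm 2). Then estimate each row of the block by regression (Lemma F.1).
3. Do the same for the columns, and merge the two estimates.
4. Run constrained Gauss–Newton steps (Section F.3).

### 4.1 Averaging Over Sample Splits

Let $X$ be an estimate computed from most of the sample, and let $T$ be a small held-out batch of rate $q$. Then $X+q^{-1}P_T(M-X)$ is unbiased for $M$, with variance proportional to $1/q$. We multiply several such matrices, as in a power iteration, and average the product over many random splits of the same sample.

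The main estimate, Lemma D.2, says that averaging replaces $1/q$ by $1/p$ *with leading constant one*. It holds for any stable estimator $X$, and subsampling makes every estimator stable. We therefore never need the distribution of the iterates, which is why $M$ can be deterministic. The averaged product yields a subspace of dimension much smaller than $n$, inside which a small fresh batch suffices to estimate $M$.

### 4.2 Uneven Leverage Scores

The resulting error is the old error in each row and column, weighted by its leverage score and divided by $p$. This need not be an improvement, since the error may sit on rows of high leverage. We therefore rescale rows and columns, giving lower weight to those with larger error.

Stability limits how much rank can be lost by deleting a set of rows (Lemma B.2). Consequently, rows of low weight cannot keep much leverage (Lemma B.4). With suitable weights, a potential function contracts as soon as the rate exceeds the stability threshold. The algorithm never learns the leverage scores.

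### 4.3 From Small Error to No Error

The contraction gives a small mean squared error. Regression then makes every row and every column accurate. From there, a uniform bound on sampled products (Lemma F.2) shows that the tangent term dominates, and Gauss–Newton converges.

### 4.4 Putting Things Together

For $\epsilon,\tau\in(0,1/2]$, put
$$\Gamma:=\frac{\mu\kappa\,(n/m)\log^3 n}{\epsilon\tau},\qquad \ell:=\frac{\log\Gamma}{\epsilon},\qquad \Delta:=\min\{r,m/r\}.$$

**Theorem 4.1** (Main result, formal version of Theorem 1.1). *There is an absolute constant $C_0$ with the following property. Let $M$ satisfy Assumption 3.1, and suppose $\Delta\ge\exp(\ell^{C_0})$. Given $r,\mu,\kappa,\epsilon,\tau,p$, an accuracy $\xi\in(0,1)$ and a Bernoulli sample of rate $(1+\epsilon)p$, Algorithm 1 runs in time $\mathrm{poly}(n,\log(1/\xi))$. It outputs $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ with*
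$$\Pr\big[\|M-AB^\top\|_F\le\xi\big]\ \ge\ \Pr[\text{a Bernoulli sample of rate }p\text{ is }\tau\text{-stable}]-\frac1{\log n}.$$

The sample size does not depend on $\xi$.

**Corollary 4.2.** *In the setting of Theorem 4.1, take $\tau=\epsilon/(6\mu^2)$. Suppose there are diagonal $D_1,D_2$ with entries in $[1,\mu]$ such that the singular vectors of $D_1MD_2$ satisfy the second condition of Assumption 3.1 and have leverage scores at most $\alpha_0$ on rows and $\beta_0$ on columns. Then rate $(1+\epsilon)^2(\alpha_0+\beta_0)$ suffices with probability at least $1-2/\log n$.*

Under strong incoherence, $\alpha_0+\beta_0\le(1+\mu/\sqrt r)(r/m+r/n)$, which gives the parameter count. For a different example, take a block diagonal matrix with boundedly many strongly incoherent blocks, of comparable sizes $m_k\times n_k$ and comparable ranks $r_k$. Corollary 4.2 and Lemma B.2 then meet at the rate $\max_kr_k/m_k+\max_kr_k/n_k$.

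**Comparison with [Har26, YCT+26].** Those results need only standard incoherence, and cover all ranks and condition numbers. They are optimal up to a constant for the worst matrix in that larger class. Theorem 4.1 is optimal up to $1+\epsilon$ for each matrix in our class, relative to stable recovery. Under strong incoherence it removes both their logarithm and their constant.

## 5 Conclusion

For the matrices considered here, efficient recovery becomes possible at the rate where the problem becomes locally well posed. Three questions remain. The first is whether the off-diagonal condition can be removed. The second is whether the result extends to bounded rank and to rank proportional to $m$. The third is whether the threshold can be reached in the nearly linear time of [GSYZ24]. Our algorithm has large overheads and is not intended for practical use.

# Appendix

**Roadmap.** Section A collects conventions and tools. Section B derives a counting condition from stability. Section C introduces the weights. Section D bounds the sampling noise. Section E proves the main induction. Section F proves Theorem 4.1, and Section G proves Corollary 4.2.

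## A More Preliminary

### A.1 Conventions

A positive quantity is *mild* if its logarithm has absolute value at most $\ell^{O(1)}$, with an exponent independent of $C_0$. A mild quantity raised to a power $\ell^{O(1)}$ is mild. We use the following notation.

- $x\lesssim y$ means that $x$ is at most a mild multiple of $y$.
- $o(1)$ denotes a quantity of absolute value $\lesssim\Delta^{-c}$, for an absolute $c>0$. We choose $C_0$ last, so these quantities are smaller than every mild quantity in the proof.
- $O^*(x)$ means at most $\Gamma^{O(1)}x$.
- *W.o.p.* means with probability $1-n^{-\omega(1)}$.

All random variables below have fixed moments of size $n^{O(1)}$. Hence events excluded w.o.p. can be ignored in expectations, and w.o.p. bounds on seminorms pass to conditional expectations.

Let $N=m+n$ and $s=\lfloor\sqrt\Delta\rfloor$. We view rows and columns as the two sides of $[N]$, and entries as edges. For $X\in\mathbb R^{m\times n}$ write $\mathbf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $\mathbf M=Q\Lambda Q^\top$, where $Q=\mathrm{diag}(U,V)$ and $\Lambda$ is symmetric with $\|\Lambda\|\le1$.

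A matrix $Z$ is *tame* if $\|Z\|\lesssim1$ and $\|Z_I\|\lesssim\sqrt{r/n}$ whenever $|I|\le s$. Under Assumption 3.1, Gershgorin's theorem shows that $Q$ is tame.

Except in the initial reduction of Section F.3 and in Section G, all sampling rates are mild multiples of $r/n$.

### A.2 Probability Tools

A *Poisson sample $S$ of rate $p$* gives the edges independent multiplicities $S(e)\sim\mathrm{Poi}(p)$. Assigning its points independently to groups gives independent Poisson samples. Keeping one group is called *thinning*. A Bernoulli sample of rate $p$ becomes a Poisson sample of rate $-\log(1-p)\ge p$ by drawing positive multiplicities for its entries.

**Fact A.1** (Matrix Bernstein and Chernoff [Tro12]). *Let all dimensions be $n^{O(1)}$. For fixed matrices $B_e$ and a Bernoulli sample $T$ of rate $q$, w.o.p.*
$$\Big\|\sum_e(T(e)/q-1)B_e\Big\|=O\big(\sigma\log n+q^{-1}\max_e\|B_e\|\log^2n\big),$$
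*where $q\sigma^2=\max\{\|\sum B_eB_e^\top\|,\|\sum B_e^\top B_e\|\}$. For independent vectors with $\|y_i\|^2\le R$, w.o.p. $\|\sum y_iy_i^\top\|=O(\|\sum\mathbb Ey_iy_i^\top\|+R\log^2n)$.*

The first bound also holds for Poisson samples, which are limits of sums of Bernoulli samples.

**Fact A.2** (Empirical processes [BLM13]). *Let $T_j$ be independent Bernoulli variables, $\varepsilon_j$ independent signs, and $\phi_j$ be $\lambda$-Lipschitz with $\phi_j(0)=0$. For a bounded set $\mathcal X$ of vectors, let $Y=\sup_{x\in\mathcal X}|\sum_j(T_j-\mathbb ET_j)\phi_j(x_j)|$. Then $\mathbb EY\le4\lambda\,\mathbb E\sup_x|\sum_j\varepsilon_jT_jx_j|$. If all summands are bounded by $R$ and each sum has variance at most $\sigma^2$, then w.o.p. $Y\le2\mathbb EY+O((\sigma+R)\log^2n)$.*

For a matrix-valued function $f$ of a Poisson sample of rate $p$, define
$$\nabla_ef=f(S+e)-f(S),\qquad \mathcal E(f)=p\sum_e\mathbb E\|\nabla_ef\|_F^2 .$$
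For a family $h=(h_e)$ of such functions, define $\mathrm{div}(h)=\sum_e[S(e)h_e(S-e)-p\,h_e(S)]$.

**Fact A.3** (Poisson calculus [Las16]).

1. *$\mathbb E[S(e)f(S)]=p\,\mathbb Ef(S+e)$. Consequently $\mathbb E\langle f,\mathrm{div}(h)\rangle=p\sum_e\mathbb E\langle\nabla_ef,h_e\rangle$.*
2. *$\mathbb E\|\mathrm{div}(h)\|_F^2=p\sum_e\mathbb E\|h_e\|_F^2+p^2\sum_{e,e'}\mathbb E\langle\nabla_{e'}h_e,\nabla_eh_{e'}\rangle$.*
3. *Let $S'$ keep each point of $S$ with probability $\lambda<1$. If the orthogonal chaos components of $f(S')$ have squared norms $w_k$, those of $g=\mathbb E[f(S')\mid S]$ have squared norms $\lambda^kw_k$. In particular, $\mathcal E(g)=\sum_kk\lambda^kw_k\le\mathbb E\|f\|_F^2/(1-\lambda)$.*

By Part 1, w.o.p. bounds remain valid after adding or removing one point.

## B From Stability to a Counting Condition

**Definition B.1.** For $U\in\mathbb R^{m\times r}$ and $I\subseteq[m]$, let
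$$\mathrm{def}_\tau(U,I):=\max_{0\preceq\Pi\preceq I_r}\Big[\mathrm{tr}\,\Pi-\tau^{-2}\sum_{i\notin I}u_i^\top\Pi u_i\Big]=\sum_{k=1}^r\big(1-\tau^{-2}\sigma_k(U_{I^c})^2\big)_+ .$$
This is a soft count of the rank lost by deleting the rows $I$. We call $U$ *$(\alpha,\tau)$-redundant* if $\mathrm{def}_\tau(U,I)\le\alpha|I|+o(1)r$ for all $I$.

Maximizing over $I$ first shows that redundancy is equivalent to
$$\mathrm{tr}\,\Pi\le\sum_i\min\{\alpha,\tau^{-2}u_i^\top\Pi u_i\}+o(1)r\qquad\text{for all }0\preceq\Pi\preceq I_r.\tag{1}$$

**Lemma B.2.** *Suppose a Bernoulli sample of rate $p$ is $\tau$-stable with probability at least $1/\log n$. Then for all $I\subseteq[m]$ and $J\subseteq[n]$,*
$$|J|\,\mathrm{def}_\tau(U,I)+|I|\,\mathrm{def}_\tau(V,J)-p|I||J|\lesssim nr/\Delta.$$
*Moreover, $U$ and $V$ are $(\alpha,\tau)$- and $(\beta,\tau)$-redundant for some $\alpha+\beta\le(1+o(1))p$.*

*Proof.* Let $W_1\in\mathbb R^{m\times k_1}$ be $U$ times the eigenvectors of $U_{I^c}^\top U_{I^c}$ with eigenvalues below $\tau^2$. Then $\mathrm{def}_\tau(U,I)=k_1-\tau^{-2}\|(W_1)_{I^c}\|_F^2$. Define $W_2$ and $k_2$ from $V$ and $J$ in the same way.

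Consider $Z=W_1A^\top+BW_2^\top\in\mathbb T$, where $A$ is supported on the rows $J$ and $B$ on the rows $I$. These pairs form a space of dimension $k_1|J|+k_2|I|$. Impose $U^\top B=0$ and $Z=0$ on $\Omega\cap(I\times J)$. On the resulting subspace, $\|Z\|_F^2=\|A\|_F^2+\|B\|_F^2$. If $\Omega$ is stable, the form $\sum_{\Omega\setminus(I\times J)}Z_{ij}^2$ is at least $\tau^2p$ times this quantity there. Comparing with its trace on the whole space gives
$$k_1|J|+k_2|I|-r^2\le|\Omega\cap(I\times J)|+\frac1{\tau^2p}\Big(\sum_{\Omega\cap(I^c\times J)}\|(W_1)_i\|^2+\sum_{\Omega\cap(I\times J^c)}\|(W_2)_j\|^2\Big).$$
The right side is a sum of independent nonnegative terms of size $\lesssim1$, with mean $\lesssim nr$. By Chebyshev's inequality, some stable $\Omega$ brings it within $\lesssim\sqrt{nr}$ of its mean. Since $r^2+\sqrt{nr}\le2nr/\Delta$, the first claim follows.

Put $\nu=\Delta^{-1/4}$. Let $\alpha$ be the maximum of $\mathrm{def}_\tau(U,I)/|I|$ over $|I|\ge\nu m$, and define $\beta$ likewise. Dividing the first claim by $|I||J|$ gives $\alpha+\beta\le(1+o(1))p$. For smaller $I$, monotonicity gives $\mathrm{def}_\tau(U,I)\le\alpha\lceil\nu m\rceil=o(1)r$. ∎

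**Lemma B.3** (Deleting random rows). *Let $U$ be tame, orthonormal and $(\alpha,\tau)$-redundant. Let $J$ be diagonal with independent Bernoulli entries of mean $\lambda\ge1/2$. With probability $1-o(1)$, we have $\|U^\top JU-\lambda I\|=o(1)$, and $U'=JU(U^\top JU)^{-1/2}$ is tame and $(\alpha/\lambda,\tau/2)$-redundant.*

*Proof.* Fact A.1 gives the first claim, and tameness follows. By Fact A.2,
$$\mathbb E\sup_\Pi\Big|\sum_i(J_{ii}-\lambda)\min\{\alpha,\tau^{-2}u_i^\top\Pi u_i\}\Big|\le\frac4{\tau^2}\mathbb E\Big\|\sum_i\varepsilon_iJ_{ii}u_iu_i^\top\Big\|_*\le\frac{4\sqrt r}{\tau^2}\Big(\sum_i\|u_i\|^4\Big)^{1/2}.$$
This is $o(1)r$. By Markov's inequality, (1) holds for $JU$ with parameters $(\alpha/\lambda,\tau/2)$. Multiplying by $(U^\top JU)^{-1/2}\succeq I$ cannot decrease the singular values of any set of rows. ∎

Fix $\gamma:=\epsilon/\big(400\log(200/(\epsilon\tau^2))\big)$.

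**Lemma B.4** (Leverage after reweighting). *Let $U$ be orthonormal and $(\alpha,\tau)$-redundant. For mild weights $\omega_i$, put $G=U^\top D_\omega U$ and $\pi_i=\omega_iu_i^\top G^{-1}u_i$. For $0<g\le\gamma$,*
$$\sum_i\pi_i\omega_i^{-g}\le(1+\epsilon/50)\,\alpha\sum_i\omega_i^{-g}+o(1)r.$$

*Proof.* Let $(\lambda_k,z_k)$ be the eigenpairs of $G$. Since $\sum_i\langle u_i,z_k\rangle^2=1$, Jensen's inequality gives
$$\sum_i\pi_i\omega_i^{-g}=\sum_k\lambda_k^{-1}\sum_i\omega_i^{1-g}\langle u_i,z_k\rangle^2\le\sum_k\lambda_k^{-g}.$$
Put $c=\epsilon\tau^2/200$ and $I_y=\{i:c\omega_i\le y\}$. If $\lambda_k\le y$, then $\sum_{i\notin I_y}\langle u_i,z_k\rangle^2\le c$. Using the projection onto these eigenvectors in Definition B.1,
$$(1-\epsilon/200)\,\#\{k:\lambda_k\le y\}\le\alpha|I_y|+o(1)r.$$
Integrate against $gy^{-g-1}dy$ over $y\ge\min_i\omega_i$, and use $c^{-g}\le e^{\epsilon/400}$. ∎

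## C Weights and the Potential

Sections C to E use only the following hypotheses.

**Assumption C.1.** $M$ has rank $r$, $\|M\|\le1$ and $\|M\|_\infty\le b$. The matrix $Q$ is tame, and $U,V$ are $(\alpha,\tau)$- and $(\beta,\tau)$-redundant.

Fix a mild $\zeta\in(0,1)$. For $\|X\|_\infty\le b$ and positive weights $a\in\mathbb R^N$, define
$$K_{ij}(X)=\frac{mn}r(M-X)_{ij}^2+\zeta,$$
$$\Psi(X,a)=\operatorname{avg}_{ij}a_i^2a_j^2K_{ij}(X)+\frac1\gamma\big(\operatorname{avg}_ia_i^{-2\gamma}+\operatorname{avg}_ja_j^{-2\gamma}\big).$$
Here $i$ ranges over rows and $j$ over columns. Note that $\zeta\le K_{ij}\le5\mu^2$. Put $\rho=5\mu^2/\zeta$ and $\mathcal W=[\rho^{-2},\rho^2]^N$.

### C.1 Balancing

**Lemma C.2.** *The function $\Psi(X,\cdot)$ has a unique minimizer $a=a(X)$, and $a\in\mathcal W$. Moreover:*

1. *$\operatorname{avg}_ia_i^2K_{ij}=a_j^{-2-2\gamma}$ for every column $j$, and symmetrically for rows.*
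2. *The three averages in $\Psi$ have a common value $\psi(X)$, so $\Psi(X,a)=(1+2/\gamma)\psi(X)$.*
3. *$\zeta\operatorname{avg}_{ij}a_i^2a_j^2\le\zeta^{\gamma/3}$.*
4. *If $a'$ is the minimizer over $\mathcal W$ when $K$ is replaced by any nonnegative $K'$, then $\|a-a'\|\lesssim\|K-K'\|/\sqrt n$.*

*Proof.* In the variables $\log a$, the function is strictly convex and coercive. Part 1 says that its gradient vanishes, and Part 2 follows by averaging.

By Part 1, the values $a_v^2$ on one side differ by a factor of at most $\rho$. By Part 2, each is therefore within a factor $\rho$ of $\psi^{-1/\gamma}$. Substituting into $\psi=\operatorname{avg}a_i^2a_j^2K_{ij}$ gives $\psi^{(2+\gamma)/\gamma}\in[\rho^{-3},\rho^3]$. Hence $a\in\mathcal W$.

Let $x=\operatorname{avg}a_i^2$ and $y=\operatorname{avg}a_j^2$. Part 1 and $K\ge\zeta$ give $\zeta xy^{1+\gamma}\le1$ and $\zeta yx^{1+\gamma}\le1$. Multiplying, $\zeta xy\le\zeta^{\gamma/(2+\gamma)}$, which proves Part 3.

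On $\mathcal W$, the penalty terms give strong convexity in $\log a$ with modulus $\gtrsim1/n$. Changing $K$ to $K'$ changes the gradient by $\lesssim n^{-3/2}\|K-K'\|$. This proves Part 4. ∎

Part 4 has two consequences. First,
$$\|a(X)-a(X')\|^2\lesssim(n/r)\|X-X'\|_F^2.\tag{2}$$
Second, let $T'$ be a sample of rate $q$ independent of $X$, and take the observable matrix $K'=q^{-1}T'\circ K$. Fact A.1 gives $\|K'-K\|\lesssim n/\sqrt r$, so w.o.p.
$$\|a'-a(X)\|^2\lesssim n/r.\tag{3}$$

### C.2 Smoothing

An *estimator of rate $p_0$* is a randomized algorithm that takes a Poisson sample of that rate and returns $(X,a)$ with $\|X\|_\infty\le b$ and $a\in\mathcal W$. Its *value* is $\mathbb E\Psi(X,a)$.

Given a sample $S$ of higher rate, thin it to rate $p_0$, run the estimator, and set
$$\overline X_{ij}(S)=\frac{\mathbb E[a_ia_jX_{ij}\mid S]}{\mathbb E[a_ia_j\mid S]}.\tag{4}$$

**Lemma C.3.** *Let $S$ have rate at least $(1+\eta)p_0$, with $\eta$ mild.*

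1. *$\|\overline X\|_\infty\le b$, and $\mathbb E\Psi(\overline X,a(\overline X))$ is at most the value of the estimator.*
2. *$\mathcal E(\overline X)\lesssim r$.*
3. *If $S^+$ is $S$ plus an independent sample of rate $x$, then $\mathbb E\|\overline X(S)-\overline X(S^+)\|_F^2\lesssim(x/p_0)r$.*
4. *If $\widehat X$ replaces both expectations in (4) by averages over $B$ independent runs, then $\mathbb E\|\widehat X-\overline X\|_F^2\lesssim r/B$.*

*The implied factors do not depend on $x$ or $B$.*

*Proof.* Let $\bar a_v=\exp\mathbb E[\log a_v\mid S]$. Jensen's inequality gives $\bar a_i\bar a_j\le\mathbb E[a_ia_j\mid S]$. Hence
$$\bar a_i\bar a_j|(M-\overline X)_{ij}|\le\mathbb E\big[a_ia_j|(M-X)_{ij}|\,\big|\,S\big].$$
The other terms of $\Psi$ are convex in $\log a$. Thus $\Psi(\overline X,\bar a)\le\mathbb E[\Psi(X,a)\mid S]$, which proves Part 1.

Let $f=(a_ia_jX_{ij},\,b\,a_ia_j)_{ij}$, so that $\|f\|_F^2\lesssim r$. The quotient (4) is a function of $\mathbb E[f\mid S]$ with a mild Lipschitz constant. This gives Part 4, and Fact A.3(3) gives Part 2.

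For Part 3, thin $S^+$ through $S$. Let $\lambda>\lambda_+$ be the probabilities of keeping a point of $S$ and of $S^+$. The two conditional means of $f$ form a reverse martingale. Their mean squared distance is therefore
$$\sum_k(\lambda^k-\lambda_+^k)w_k\le\frac{1-\lambda_+/\lambda}{1-\lambda}\,\mathbb E\|f\|_F^2\le\frac{x}{\eta p_0}\,\mathbb E\|f\|_F^2 .\qquad∎$$

## D Technical Lemmas for the Sampling Noise

In this section $i,j,j'$ range over $[N]$. The matrix $A\in\mathbb R^{N\times N}$ is supported on the edges and satisfies $\|A\|_\infty\lesssim\sqrt r/n$. It need not be symmetric.

### D.1 A Crude Bound

**Lemma D.1.** *Let $Z\in\mathbb R^{N\times2r}$ be tame, let $T$ be a sample of rate $q$ independent of $(A,Z)$, and let $W=(T/q-1)\circ A$. Then w.o.p. $WZ$ is tame and*
$$\sup_{\|w\|_\infty\le1}\|Q^\top D_wWZ\|_F^2=o(1)r.$$

*Proof.* Fact A.1 gives $\|W\|\lesssim1$. It suffices to treat the rows $y_i$ of $WZ$ on one side, and these are independent. Each has covariance of norm $\lesssim1/n$, and one sample point changes it by $\lesssim n^{-1/2}$.

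By Fact A.1, $\|y_i\|\lesssim\sqrt{r/n}$. Conditioning on $y_{i'}$, it also gives $|\langle y_i,y_{i'}\rangle|\lesssim\sqrt r/n$ for $i\neq i'$. Since $s\le\sqrt r$, Gershgorin's theorem shows that $WZ$ is tame.

The independent vectors $Q_i\otimes y_i$ have squared norms $\lesssim r^2/n^2$ w.o.p. Their second moments sum to a matrix of norm $\lesssim1/n$. After truncation, Fact A.1 bounds the norm of their Gram matrix by $\lesssim1/n+r^2/n^2$. Hence $\|\sum_iw_iQ_i\otimes y_i\|^2\lesssim1+r^2/n=o(1)r$. ∎

By homogeneity, each application multiplies the constants in tameness by the same mild factor.

### D.2 A Sharp Bound

Now let $A$ and $Z$ depend on a Poisson sample $S$ of rate $p$. Define $\mathcal N(Z)$ by its rows:
$$\mathcal N(Z)_i=\sum_j\Big[\frac{S(ij)}p(A_{ij}Z_j)(S-ij)-(A_{ij}Z_j)(S)\Big].$$
Each row is $p^{-1}$ times a divergence.

**Lemma D.2.** *Let $A,Z,C$ be functions of $S$ and of independent extra randomness. Suppose that $\sum_iA_{ij}^2\le p$ for all $j$, that $Z$ is tame w.o.p., that $\|C\|\lesssim1$, and that $\mathcal E(A),\mathcal E(Z),\mathcal E(C)\lesssim r$. Then*
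$$\mathbb E\|\mathcal N(Z)C\|_F^2\le\mathbb E\|ZC\|_F^2+o(1)r.$$

*Proof.* **Moving $C$ inside.** Row $i$ of $\mathcal N(Z)C-\mathcal N(ZC)$ equals
$$p^{-1}\sum_jS(ij)\,(A_{ij}Z_j)(S-ij)\,\big(C(S)-C(S-ij)\big).$$
W.o.p. $\sum_jS(ij)\lesssim r$ and $\|A_{ij}Z_j\|^2\lesssim r^2/n^3$. By Cauchy–Schwarz, the squared norm of this row is
$$\lesssim(r/n)\sum_jS(ij)\|C(S)-C(S-ij)\|_F^2 .$$
By Fact A.3(1), the expected sum over $i$ is $\lesssim(r/n)\mathcal E(C)=o(1)r$. The matrix $ZC$ is tame and $\mathcal E(ZC)\lesssim r$. So it suffices to treat $C=I$.

**The diagonal term.** By Fact A.3(2),
$$\mathbb E\|\mathcal N(Z)\|_F^2=\frac1p\sum_{i,j}\mathbb EA_{ij}^2\|Z_j\|^2+\sum_{i,j,j'}\mathbb E\langle\nabla_{ij'}(A_{ij}Z_j),\nabla_{ij}(A_{ij'}Z_{j'})\rangle.$$
The first sum is at most $\mathbb E\|Z\|_F^2$.

**The cross term.** Write $\nabla_{ij'}(A_{ij}Z_j)=x_{ijj'}Z_j+y_{ijj'}$, where $x_{ijj'}=\nabla_{ij'}A_{ij}$ and $y_{ijj'}=A_{ij}(S+ij')\nabla_{ij'}Z_j$. Then
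$$\sum\mathbb Ex_{ijj'}^2\le\frac{\mathcal E(A)}p\lesssim n,\qquad\sum\mathbb E\|y_{ijj'}\|^2\lesssim\frac r{n^2}\cdot\frac{\mathcal E(Z)}p\lesssim\frac rn .$$
By Cauchy–Schwarz, the terms containing a $y$ contribute $\lesssim r/\sqrt n$. It remains to bound $\sum\mathbb E\,x_{ijj'}x_{ij'j}\langle Z_j,Z_{j'}\rangle$.

Tameness gives $\sum_{j'\in I}\langle Z_j,Z_{j'}\rangle^2\lesssim r^2/n^2$ whenever $|I|\le s$. So for each $j$, all but $s$ indices $j'$ satisfy $|\langle Z_j,Z_{j'}\rangle|\lesssim r/(n\sqrt s)$. These pairs contribute $\lesssim r/\sqrt s$. At most $N^2s$ triples remain, each contributing $\lesssim(r/n^2)(r/n)$. Their total is $\lesssim sr^2/n=o(1)r$. ∎

## E Main Induction

### E.1 One Step

Fix an estimator of rate $p_0$. For weights $a$, put $c_v=\sqrt{p_0n_v/r}\;a_v^{1+\gamma}$, where $n_v$ is the size of the side containing $v$. For a sample $T$ of rate $q$, define the observable matrix
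$$R(X,a,T)=D_a\big(\mathbf X+q^{-1}T\circ(\mathbf M-\mathbf X)\big)D_c .$$
The subroutine FIT$(S,T')$ computes $\widehat X$ from $S$ as in Lemma C.3(4). It then computes weights $\hat a$ for $\widehat X$ from $T'$ as in (3), and returns $(\widehat X,\hat a)$.

**Algorithm 2** (BOOST, with parameters $\eta,\delta,L,q,B$, where $2Lq\le\eta p_0$).

1. Split off independent samples $S_L$ of rate $(1+\eta)p_0+2Lq$, and $T_*,T'_*$ of rate $\eta p_0$ each. Draw $\chi\in\{0,1\}^N$ with independent entries of mean $\delta$.
2. Repeat $B$ times, independently:
   - Split $S_L=S_0+\sum_{t=1}^L(T_t+T'_t)$ at random, with $T_t,T'_t$ of rate $q$. Put $S_t=S_{t-1}+T_t+T'_t$.
   - Form $\widehat R_t=R(\mathrm{FIT}(S_{t-1},T'_t),T_t)$ and the product $\widehat R_L\cdots\widehat R_1D_\chi$.
3. Let $P$ be the orthogonal projection onto the column space of the average product.
4. Take $\hat a$ from FIT$(S_L,T'_*)$. Let $Y$ be a best symmetric rank-$2r$ approximation of $(\eta p_0)^{-1}PD_{\hat a}(T_*\circ\mathbf M)D_{\hat a}P$.
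5. Return $(X',\hat a)$, where $X'_{ij}$ is $Y_{ij}/(\hat a_i\hat a_j)$ clipped to $[-b,b]$.

**Lemma E.1.** *Under Assumption C.1, let $p_0\ge(1+\epsilon/4)(\alpha+\beta)$ and let $\eta<1$ be mild. There are $L=\ell^{O(1)}$ and mild $\delta,q/p_0,B$, not depending on the estimator, with the following property. BOOST turns any estimator of rate $p_0$ and value $\Psi_0$ into an estimator of rate $(1+4\eta)p_0$ and value at most*
$$(1-\epsilon\gamma/30)\Psi_0+2\zeta^{\gamma/3}.$$

*Proof.* The parameters are chosen in the order $\delta,L,q,B$. We write $\mathrm{err}$ for any quantity bounded by $\lambda\sqrt{q/p_0}+o(1)$, where $\lambda$ is mild and independent of $q$ and $B$.

**Step 1: an ideal run.** Let $X_t=\overline X(S_t)$ and $a_t=a(X_t)$, with corresponding $c_t$. Put
$$\Phi_t=D_{a_t}\mathbf MD_{c_t},\qquad A_t=D_{a_t}(\mathbf M-\mathbf X_t)D_{c_t}.$$
The ideal factors are
$$R_t:=R(X_{t-1},a_{t-1},T_t)=\Phi_{t-1}+W_t,\qquad W_t=(T_t/q-1)\circ A_{t-1}.$$
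By Lemma C.2(1) and the definition of $c$, every column of $A_t$ has squared norm at most $p_0$. By Lemma C.3 and (2), $\mathcal E(A_t)\lesssim r$.

Write $a,c,\Phi,\psi$ for $a_L,c_L,\Phi_L,\psi(X_L)$, and put $\mathbf M_a=D_a\mathbf MD_a$. The rows of $Q$ have norm $\lesssim\sqrt{r/n}$. So by (2), $D_aQ$ and $D_cQ$ are Lipschitz functions of $X_L$ in Frobenius norm, with mild constants. Lemma C.3(3) then gives $\mathbb E\|\Phi_t-\Phi\|_F^2\le\mathrm{err}^2r$.

Let $Z_0=\delta^{-1}D_\chi Q$ and $\mathcal G_t=\sigma(\chi,S_t,\dots,S_L)$, and define
$$Z_t=\mathbb E[R_t\cdots R_1Z_0\mid\mathcal G_t].$$
This is a function of $(\chi,S_t)$. By the tower property, $Z_t=G_t+N_t$ with
$$G_t=\mathbb E[\Phi_{t-1}Z_{t-1}\mid\mathcal G_t],\qquad N_t=\mathbb E[W_tZ_{t-1}\mid\mathcal G_t].$$
Multiplication by $\Phi_t$ preserves tameness. Apply Lemma D.1 along one ideal run, and then take conditional expectations. W.o.p. $Z_t$ is tame, and
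$$\sup_{\|w\|_\infty\le1}\|Q^\top D_wN_t\|_F^2=o(1)r\qquad(t\ge1).\tag{5}$$
The product $R_t\cdots R_1Z_0$ does not use $T'_t$. Hence Fact A.3(3) gives $\mathcal E(Z_t)\lesssim r$.

**Step 2: the signal.** Put $G_0=Q$ and $N_0=Z_0-Q$. Since $\chi$ is independent of $c_0$,
$$\mathbb E\|\Phi_0N_0\|_F^2\lesssim\sum_v\|Q_v\|^4=o(1)r.$$
By (5), the same bound holds for every $\Phi_tN_t$. Now $G_t-\Phi^tQ$ is the conditional expectation of
$$\Phi_{t-1}N_{t-1}+\Phi_{t-1}(G_{t-1}-\Phi^{t-1}Q)+(\Phi_{t-1}-\Phi)\Phi^{t-1}Q.$$
The bound on $\|\Phi_t\|$ does not depend on $q$. Induction therefore gives
$$\mathbb E\|G_t-\Phi^tQ\|_F^2\le\mathrm{err}^2r.\tag{6}$$

**Step 3: the noise.** Let $C\in\mathbb R^{2r\times N}$ minimize
$$\mathcal J(C)=\|\mathbf M_a-\Phi^LQC\|_F^2+\sum_{t=1}^{L-1}\|\Phi^tQC\|_F^2+\delta^{-2}\|C\|_F^2 .$$
Explicitly,
$$C=\Big(\delta^{-2}I+\sum_{t=1}^L(\Phi^tQ)^\top\Phi^tQ\Big)^{-1}(\Phi^LQ)^\top\mathbf M_a.$$
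This is built from $D_aQ$ and $D_cQ$ by products of matrices of mild norm and one inverse of norm at most one. Thus $\|C\|\lesssim1$ and $\mathcal E(C)\lesssim r$, with factors independent of $q$ and $B$.

Form $\mathcal N(Z_{t-1})$ from $S_{t-1}$ and $A_{t-1}$. We claim that $N_t=\mathbb E[\mathcal N(Z_{t-1})\mid\mathcal G_t]$. Write $W_tZ_{t-1}=\sum_e(T_t(e)/q-1)h_e$, where $h_e$ depends on $(\chi,S_{t-1})$. Let $f$ be a bounded function of $(\chi,S_t)$. Fact A.3(1), applied once in $T_t$ and once in $S_{t-1}$, gives
$$\mathbb E\langle f,W_tZ_{t-1}\rangle=\sum_e\mathbb E\langle\nabla_ef,h_e\rangle=\mathbb E\langle f,\mathcal N(Z_{t-1})\rangle,$$
which proves the claim.

Since $C$ is $\mathcal G_t$-measurable,
$$\mathbb E\|N_tC\|_F^2\le\mathbb E\|\mathcal N(Z_{t-1})C\|_F^2\le\mathbb E\|Z_{t-1}C\|_F^2+o(1)r.$$
The first step is Jensen's inequality. The second is Lemma D.2, with $\chi$ and $S_L-S_{t-1}$ as the extra randomness.

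For $t\ge1$, both $\Phi^tQ$ and $\mathbf M_a$ equal $D_aQ$ times a matrix of mild norm. So (5) and (6) give, by induction on $t$,
$$\mathbb E\|Z_tC\|_F^2\le\mathbb E\|\Phi^tQC\|_F^2+\mathbb E\|Z_{t-1}C\|_F^2+\mathrm{err}\cdot r.$$
The same expansion applies to $\mathbf M_a-Z_LC$. Since $\|Z_0C\|_F\le\delta^{-1}\|C\|_F$, summing yields
$$\mathbb E\|\mathbf M_a-Z_LC\|_F^2\le\mathbb E\mathcal J(C)+\mathrm{err}\cdot r.\tag{7}$$

**Step 4: bounding $\mathcal J$.** Let $H=Q^\top D_aD_cQ$, and diagonalize $H^{1/2}\Lambda H^{1/2}=\sum_k\theta_kz_kz_k^\top$. The vectors $\phi_k=D_aQH^{-1/2}z_k$ satisfy
$$\Phi\phi_k=\theta_k\phi_k,\qquad\mathbf M_a=\sum_k\theta_k\phi_k\phi_k^\top.$$
For scalars $x_k$, put $F=\sum_kx_k\phi_k\phi_k^\top$ and $C'=(Q^\top D_cQ)^{-1}Q^\top D_cF$. Then $\Phi^tQC'=\Phi^tF$ for $t\ge1$. Also $\delta^{-2}\|C'\|_F^2\le\lambda_0\|F\|_F^2$, where $\lambda_0$ is a mild upper bound on $(\max c/(\delta\min c))^2$. Therefore
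$$\mathcal J(C)\le\sum_{k,k'}\langle y_k,y_{k'}\rangle\langle\phi_k,\phi_{k'}\rangle^2\le\max_k\|y_k\|^2\,\Big\|\sum_k\phi_k\phi_k^\top\Big\|_F^2,$$
where $y_k=(\theta_k-\theta_k^Lx_k,\ \theta_k^{L-1}x_k,\dots,\theta_kx_k,\ \sqrt{\lambda_0}\,x_k)$.

For one eigenvalue $\theta$, put $w=\lambda_0+\sum_{t=1}^{L-1}\theta^{2t}$. The best $x_k$ gives
$$\|y_k\|^2=\frac{\theta^2w}{\theta^{2L}+w}\le\min\{\theta^2,\ 1+\lambda_0\theta^{2-2L}\},$$
because $\theta^2w\le\theta^{2L}+w+\lambda_0\theta^2$. Choose $L$ so that $(1+\epsilon/50)^{L-1}\ge50\lambda_0/\epsilon$. Then $\|y_k\|^2\le1+\epsilon/50$ for every $\theta$.

Let $\Pi$ be the orthogonal projection onto the range of $D_{\sqrt{ac}}Q$. Then $\sum_k\phi_k\phi_k^\top=D_{\sqrt{a/c}}\,\Pi\,D_{\sqrt{a/c}}$, so
$$\Big\|\sum_k\phi_k\phi_k^\top\Big\|_F^2\le\sum_v\Pi_{vv}\frac{a_v^2}{c_v^2}=\frac r{p_0}\sum_v\frac{\Pi_{vv}a_v^{-2\gamma}}{n_v}\le\Big(1+\frac\epsilon{50}\Big)\frac{\alpha+\beta}{p_0}\psi r+o(1)r.$$
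The first step uses $2xy\le x^2+y^2$ and $\sum_u\Pi_{uv}^2=\Pi_{vv}$. The last applies Lemma B.4 on each side, with $\omega=a^{2+\gamma}$ and $g=2\gamma/(2+\gamma)$, and then Lemma C.2(2). By the hypothesis on $p_0$,
$$\mathcal J(C)\le(1-\epsilon/10)\psi r+o(1)r.\tag{8}$$

**Step 5: the actual algorithm.** By Lemma C.3(4), (2) and (3), the output of FIT on $S_t$ satisfies
$$\mathbb E\|\widehat X-X_t\|_F^2+(r/n)\,\mathbb E\|\hat a-a_t\|^2\lesssim r/B+1.$$
Taking second moments over $T_t$ gives $\mathbb E\|(\widehat R_t-R_t)Z\|_F^2\lesssim r/B+1$ for the tame matrix $Z=R_{t-1}\cdots R_1Z_0$. It also gives $\mathbb E\|\widehat R_tZ\|_F^2\lesssim\mathbb E\|Z\|_F^2$ for any $Z$ computed before $T_t$ is used. Telescoping, the actual and ideal products applied to $Z_0$ differ by $\lesssim r/B+1$ in mean square.

Given $(\chi,S_L)$, the $B$ ideal runs are independent with mean $Z_L$. Hence the average $\widehat Z$ of $\widehat R_L\cdots\widehat R_1Z_0$ satisfies
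$$\mathbb E\|\widehat Z-Z_L\|_F^2\lesssim r/B+1,$$
with a factor independent of $B$. Its columns lie in the range of $P$, so $\|(I-P)\mathbf M_a\|_F\le\|\mathbf M_a-\widehat ZC\|_F$.

W.o.p. $\mathrm{tr}\,P\le2\delta N$. For the symmetric matrix units $E_e$ we have $\sum_e(PE_eP)^2\preceq2(\mathrm{tr}\,P)I$. By Fact A.1, the matrix approximated in line 4 differs from $P\mathbf M_{\hat a}P$ by at most $\lambda_1\sqrt\delta+o(1)$ in spectral norm. Here $\lambda_1$ is mild and independent of $\delta,L,q,B$. Since $P\mathbf M_{\hat a}P$ has rank at most $2r$,
$$\|Y-P\mathbf M_{\hat a}P\|_F\le4\sqrt r\,(\lambda_1\sqrt\delta+o(1)).$$
Moreover, $\|\mathbf M_{\hat a}-P\mathbf M_{\hat a}P\|_F^2\le2\|(I-P)\mathbf M_{\hat a}\|_F^2$. An off-diagonal block of a symmetric matrix carries at most half of its squared norm, and clipping cannot increase the error. Thus
$$\Big(\sum_{ij}\hat a_i^2\hat a_j^2(M-X')_{ij}^2\Big)^{1/2}\le\|(I-P)\mathbf M_{\hat a}\|_F+4\sqrt r\,(\lambda_1\sqrt\delta+o(1)).$$

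Choose $\delta$ small, then $L$ as in Step 4, then $q/p_0$ small, then $B$ large. With mild choices, all the errors above, including the replacement of $\hat a$ by $a$, contribute at most $\zeta$ to the value. By (7), (8) and Lemma C.2(2–3),
$$\mathbb E\Psi(X',\hat a)\le(1-\epsilon/10+2/\gamma)\,\mathbb E\psi+\zeta^{\gamma/3}+\zeta.$$
Lemma C.3(1) gives $(1+2/\gamma)\mathbb E\psi\le\Psi_0$, and the lemma follows. ∎

### E.2 Approximate Recovery

**Theorem E.2.** *Under Assumption C.1, let $\theta<1$ be mild. From a Poisson sample of rate $\bar p\ge(1+\epsilon/3)(\alpha+\beta)$, one can compute in polynomial time a matrix $X$ with $\|X\|_\infty\le b$ and $\mathbb E\|M-X\|_F^2\le\theta r$.*

*Proof.* Start at rate $\bar p/(1+\epsilon/20)\ge(1+\epsilon/4)(\alpha+\beta)$ with the estimator $X=0$, $a=\mathbf 1$. Its value is at most $4/\gamma$. Apply Lemma E.1 $k$ times with $\eta=\epsilon/(200k)$. The final rate is at most $\bar p$, and the final value is at most
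$$\frac4\gamma(1-\epsilon\gamma/30)^k+\frac{60\zeta^{\gamma/3}}{\epsilon\gamma}.$$
This is at most $\theta/(5\mu^2)$ for some $k=\ell^{O(1)}$ and mild $\zeta$.

Entries with $a_i,a_j\ge1$ contribute at most $r\Psi$ to $\|M-X\|_F^2$. At most $\gamma\Psi mn$ entries remain, each contributing at most $4b^2$. Hence $\|M-X\|_F^2\le5\mu^2r\Psi$.

The recursion makes $O((2B^2L)^k)$ calls. This number is mild, hence at most $n$. ∎

## F Exact Recovery

Let $\theta=\Gamma^{-C_1}$ for a large absolute constant $C_1$. The exponents hidden in $O^*$ do not depend on $C_1$. Assume for now that $r/(2m)\le p\le\Gamma r/m$ and that the hypothesis of Lemma B.2 holds.

Split the input into a main Poisson sample of rate $(1+\epsilon/2)p$ and seven independent Bernoulli batches of rate $q_1=\epsilon p/20$. Thin the main sample and take its support to obtain a Bernoulli sample $\Omega$ of rate $p$.

### F.1 Making Every Row Accurate

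**Lemma F.1.** *From the main sample and three batches one can compute $X^{\rm row}$ with the following property, outside an event of probability $O^*(\theta)$. If $\Omega$ is $\tau$-stable, then $\|X^{\rm row}-M\|_{2,\infty}^2\le O^*(\sqrt\theta)\,r/n$.*

*Proof.* Assign the rows independently and uniformly to $K_0=\lceil20/\epsilon\rceil$ blocks. Fix one block, let $J$ be the diagonal indicator of the other rows, and put $\lambda=1-1/K_0$.

By Lemmas B.2 and B.3, with probability $1-o(1)$ the matrix $JM$ satisfies Assumption C.1 with parameter $\tau/2$ and $\alpha+\beta\le(1+\epsilon/10)p$. Apply Theorem E.2 to it with target $\theta^3$, simulating the samples of its zero rows. With probability at least $1-\theta$ we obtain $\|JM-X\|_F^2\le\theta^2r$.

**A subspace close to every row of the block.** This part uses only rows outside the block. With the first batch, estimate the squared error of $X$ in each such row and in each column. By Fact A.1 the estimates are accurate to $o(1)r/n$. Discard the rows and columns whose estimate exceeds $\theta r/n$. At most $2\theta n$ of each are discarded. Let $J_1\le J$ and $J_2$ indicate those that remain.

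With the second batch $T$, form $Y=J_1(X+q_1^{-1}T\circ(M-X))J_2$. Fact A.1 gives $\|Y-J_1MJ_2\|=O^*(\sqrt\theta)$, and hence $\sigma_{r+1}(Y)=O^*(\sqrt\theta)$. Let $\widehat V$ consist of the top $r$ right singular vectors of $Y$.

For $i$ in the block, put $x=M^\top e_i$ and $y=\lambda^{-1}J_1Uu_i$. Then $\|y\|=O^*(\sqrt{r/n})$. The off-diagonal bound gives $\|(J-J_1)Uu_i\|=O^*(\sqrt{\theta r/n})$. By Lemma B.3, $\|U^\top y-u_i\|$ obeys the same bound. So does $\|(I-J_2)x\|$, since $\|x\|_\infty\le b$. Therefore $\|x-Y^\top y\|=O^*(\sqrt{\theta r/n})$, and
$$\|(I-\widehat V\widehat V^\top)x\|=O^*(\sqrt{\theta r/n}).\tag{9}$$

The rows of the block form a matrix whose $r$-th singular value is at least $1/(\kappa\sqrt{2K_0})$. Summing the squares of (9) and rotating the basis $V$, we get $\|\widehat V-V\|_F^2=O^*(\theta)r$.

Let $Z$ be $\widehat V$ with its rows of norm above $2\sqrt{\mu r/n}$ set to zero. There are $O^*(\theta)n$ such rows, and $\|Z-V\|_F\le\|\widehat V-V\|_F$. The vector $z_*=\widehat V^\top x$ satisfies
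$$\|z_*\|\le\rho_1:=\sqrt{\mu r/m},\qquad\|x-Zz_*\|_1=O^*(\sqrt{\theta r}).$$

**Regression.** Let $\Omega_i$ and $T_i$ be the columns observed in row $i$ by $\Omega$ and by the third batch. Both are independent of $Z$. Choose $\hat z$ with $\|\hat z\|\le\rho_1$ to minimize
$$p^{-1}\|(x-Zz)_{\Omega_i}\|_1+q_1^{-1}\|(x-Zz)_{T_i}\|_1 .$$
Each summand is $O^*(1)$. By Bernstein's inequality, w.o.p. the objective at $z_*$ is $O^*(\sqrt{\theta r})$, and $\|(Z-V)_{\Omega_i}\|_F^2=O^*(\theta)pr$. So $\hat h=\hat z-z_*$ satisfies $q_1^{-1}\|Z_{T_i}\hat h\|_1=O^*(\sqrt{\theta r})$ and lies in
$$\mathcal H=\{h:\ \|h\|\le2\rho_1,\ \|Z_{\Omega_i}h\|_1\le O^*(p\sqrt{\theta r})\}.$$
This set does not depend on $T_i$.

Stability, applied to tangent vectors supported on row $i$, implies that $V_{\Omega_i}$ has a left inverse $G$ with $\|G\|\le1/(\tau\sqrt p)$. Condition on any $\Omega_i$ with this property. For every $h$,
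$$h=GZ_{\Omega_i}h+G(V-Z)_{\Omega_i}h.$$
The vector $g=q_1^{-1}\sum_{j\in T_i}\varepsilon_jZ_j^\top$ has covariance at most $I/q_1$. Bernstein's inequality gives $\mathbb E\|G^\top g\|_\infty=O^*(1/p)$. Hence
$$\mathbb E\sup_{h\in\mathcal H}|\langle g,h\rangle|\le O^*(p\sqrt{\theta r})\,\mathbb E\|G^\top g\|_\infty+\frac{2\rho_1\|G\|\,\|(V-Z)_{\Omega_i}\|_F}{\sqrt{q_1}}=O^*(\sqrt{\theta r}).$$
Apply Fact A.2 to $q_1^{-1}\|Z_{T_i}h\|_1-\|Zh\|_1$, whose summands and variance are $O^*(1)$ on $\mathcal H$. W.o.p. $\|Z\hat h\|_1=O^*(\sqrt{\theta r})$.

Let row $i$ of $X^{\rm row}$ be $Z\hat z$ clipped to $[-b,b]$. Its squared error is at most $2b\|x-Z\hat z\|_1=O^*(\sqrt\theta)r/n$. A union bound over rows and blocks finishes the proof. ∎

### F.2 A Uniform Bound on Sampled Products

**Lemma F.2.** *W.o.p., for all $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$,*
$$\|P_\Omega(AB^\top)\|_F^2\le O(p)\|AB^\top\|_F^2+O(\log^3n)\big(\|A\|_F^2\|B\|_{2,\infty}^2+\|A\|_{2,\infty}^2\|B\|_F^2\big).$$

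*Proof.* Let $x_{ij}$ be the cosine of the angle between nonzero rows $A_i$ and $B_j$. Fix a dyadic $y\in[1/n,1]$ and sets $I,J$ with $|I|+|J|=k$.

By the Johnson–Lindenstrauss lemma and rounding, the cosines on $I\times J$ are within $y/4$ of the inner products of vectors described by $O(y^{-2}\log^2n)$ bits each. Thresholding these inner products at $3y/4$ in absolute value gives a set $F$ with
$$\{|x_{ij}|\ge y\}\subseteq F\subseteq\{|x_{ij}|\ge y/2\}\quad\text{within }I\times J.$$
There are $\exp(O(ky^{-2}\log^2n))$ possibilities for $F$, and $\Pr[|\Omega\cap F|\ge2p|F|+t]\le e^{-t}$. Take a union bound, multiply by $y^2$ and sum over $y$. W.o.p., for all $A,B,I,J$,
$$\sum_{\Omega\cap(I\times J)}x_{ij}^2\le O(p)\sum_{I\times J}x_{ij}^2+O(\log^3n)(|I|+|J|).$$
Take $I=\{i:\|A_i\|^2>t\}$ and $J=\{j:\|B_j\|^2>t'\}$. Integrate over $t\in[0,\|A\|_{2,\infty}^2]$ and $t'\in[0,\|B\|_{2,\infty}^2]$. ∎

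### F.3 Proof of Theorem 4.1

**Reduction.** If $p>\Gamma r/m$, thin the input and replace $p$ by $\Gamma r/m$. The projection of a matrix unit onto $\mathbb T$ has squared norm at most $2\mu r/m$. So by Fact A.1, a sample of this rate is $1/2$-stable w.o.p.

If the probability of stability is below $1/\log n$, there is nothing to prove. This covers $p<r/(2m)$, since stability requires $|\Omega|\ge\dim\mathbb T\ge nr$. The assumptions of this section therefore hold.

**Initialization.** Put $|A|:=\max\{\|A\|,\sqrt{n/r}\,\|A\|_{2,\infty}\}$ and $\sigma=\theta^{1/4}$. Apply Lemma F.1 to $M$ and to $M^\top$, obtaining $X^{\rm row}$ and $X^{\rm col}$. The argument applies to the transpose because $n/m\le\Gamma$.

Find $X$ with $\|X\|_\infty\le b$ whose rows are within $O^*(\sigma)\sqrt{r/n}$ of those of $X^{\rm row}$, and whose columns are equally close to those of $X^{\rm col}$. This is a convex program. When the two estimates are accurate, $M$ is feasible.

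In that case, with the last batch $T$, Fact A.1 shows that $Y_0=X+q_1^{-1}T\circ(M-X)$ satisfies $\|Y_0-M\|=O^*(\sigma)$. Solve the same program with the added constraint $\|Y-Y_0\|\le O^*(\sigma)$. The solution satisfies
$$|Y-M|,\ |(Y-M)^\top|=O^*(\sigma).$$

Let $\widehat U\widehat\Sigma\widehat V^\top$ be the rank-$r$ truncated SVD of $Y$, and put $\Sigma_*=\widehat U^\top M\widehat V$. Then $\|\Sigma_*-\widehat\Sigma\|=O^*(\sigma)$, and both matrices have least singular value at least $1/(2\kappa)$. Define
$$A_0=Y\widehat V,\quad B_0=\widehat V=Y^\top\widehat U\widehat\Sigma^{-1},\qquad A_*=M\widehat V,\quad B_*=M^\top\widehat U\Sigma_*^{-\top}.$$
Then $M=A_*B_*^\top$. The pair $(A_*,B_*)$ belongs to the known convex set
$$\mathcal K=\{(A,B):\ \widehat V^\top B=I,\ \ |A-A_0|,|B-B_0|\le O^*(\sigma)\}.$$

**Iteration.** Let $(A_{t+1},B_{t+1})$ minimize
$$\|P_\Omega(A_tB^\top+AB_t^\top-A_tB_t^\top-M)\|_F\quad\text{over }\mathcal K.$$
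For a difference $E=(E_A,E_B)$ of two points of $\mathcal K$, write
$$\mathcal L(E)=E_AB_*^\top+A_*E_B^\top\in\mathbb T,\qquad\mathcal Q(E)=E_AE_B^\top.$$
Since $\mathcal L(E)\widehat V=E_A$ and $\sigma_r(A_*)\ge1/(2\kappa)$, we have $\|E\|_F\le O^*(1)\|\mathcal L(E)\|_F$. Stability and Lemma F.2 therefore give
$$\sqrt p\,\|E\|_F\le O^*(1)\|P_\Omega\mathcal L(E)\|_F,\qquad\|P_\Omega\mathcal Q(E)\|_F\le O^*(\sigma)\sqrt p\,\|E\|_F.$$

Let $E_t=(A_t-A_*,B_t-B_*)$. The residual inside the objective equals $-\mathcal Q(E_t)$ at $(A_*,B_*)$. At the minimizer it equals $\mathcal L(E_{t+1})+\mathcal Q(E_{t+1})-\mathcal Q(E_{t+1}-E_t)$. Comparing the two,
$$\|E_{t+1}\|_F\le O^*(\sigma)\big(\|E_t\|_F+\|E_{t+1}\|_F\big).$$
For large $C_1$ this gives $\|E_{t+1}\|_F\le\frac12\|E_t\|_F$. After $O(\log(n/\xi))$ steps, $\|M-A_tB_t^\top\|_F\le\xi$.

The algorithm thus succeeds whenever $\Omega$ is $\tau$-stable, outside an event of probability $O^*(\theta)\le1/\log n$. ∎

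## G An Explicit Stability Bound

*Proof of Corollary 4.2.* Let $p=(1+\epsilon)(\alpha_0+\beta_0)$. The map $Z\mapsto D_1ZD_2$ carries tangent spaces to tangent spaces, commutes with $P_\Omega$, and has condition number at most $\mu^2$. So it suffices to show that $\Omega$ is $(\epsilon/6)$-stable for $D_1MD_2$ w.o.p.

Let $x_e$ be the projection of the matrix unit $e$ onto the tangent space of $D_1MD_2$. Then $\sum_ex_ex_e^\top$ is the identity on that space. Put $G=\sum_{e\in\Omega}x_ex_e^\top$ and $k=\lceil\epsilon^{-2}\log^2n\rceil$.

Let $U,V$ now denote the singular vectors of $D_1MD_2$. The tangent projection of any $Z$ has squared norm at most $\|U^\top Z\|_F^2+\|ZV\|_F^2$. By Gershgorin's theorem, every set $F$ of at most $k$ entries satisfies
$$\Big\|\sum_{e\in F}x_ex_e^\top\Big\|\le\lambda:=\alpha_0+\beta_0+2k\mu\sqrt r/m\le(1-\epsilon/2)p.$$

Let $f$ be a tangent-valued polynomial of degree at most $k$ in the sampling indicators, with $\mathbb E\|f\|^2=1$. Let $f_F$ be its coefficients in the orthonormal $p$-biased Fourier basis. Conditioning on $e\in\Omega$,
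$$\mathbb E\langle f,Gf\rangle=\sum_e\sum_{F\not\ni e}\Big(\sqrt p\,\langle x_e,f_F\rangle+\sqrt{1-p}\,\langle x_e,f_{F\cup\{e\}}\rangle\Big)^2 .$$
The squares of the second inner products sum to at most $\lambda$. Those of the first sum to a number in $[1-\lambda,1]$. The triangle inequality gives
$$4p\ \ge\ \mathbb E\langle f,Gf\rangle\ \ge\ \big(\sqrt{p(1-\lambda)}-\sqrt{(1-p)\lambda}\big)^2\ \ge\ \frac{(p-\lambda)^2}{4p}\ \ge\ \frac{\epsilon^2p}{16}.$$

So multiplication by $4pI-G$, compressed to polynomials of degree at most $k$, has norm at most $4p-\epsilon^2p/16$. Each multiplication raises the degree by at most one. Hence the compression has no effect on the first $k$ powers applied to a constant vector, and
$$\mathbb E\,\mathrm{tr}(4pI-G)^{2k}\le mn\,(4p-\epsilon^2p/16)^{2k}.$$
By Markov's inequality,
$$\Pr[\lambda_{\min}(G)\le\epsilon^2p/32]\le mn\,(1-\epsilon^2/128)^{2k}=n^{-\omega(1)}.$$
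Theorem 4.1 completes the proof. ∎
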